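\documentclass[11pt]{article}

\usepackage[a4paper, margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\defn}{\textbf}
\newcommand{\pred}{\hat{\sigma}}
\newcommand{\pind}{\hat{\imath}}
\newcommand{\PG}{\hat{G}}

\title{\textbf{A Simple Algorithm for Incremental \\ Strongly Connected Components with Predictions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Deng et al.\ (SWAT 2026) showed that the strongly connected components of a directed graph can be maintained under $m$ edge inserts in $O(m \log m \cdot \max\{\eta,1\})$ total time, given a prediction of the insert order that misplaces each edge by at most $\eta$ positions. We give a short, self-contained proof of this theorem, with the better bound $O(m\log m + m\eta)$. Our algorithm computes, once, the time at which each edge is predicted to first lie on a cycle. It handles each insert by running a static algorithm on a pool of candidate edges. Every edge stays in the pool for at most $2\eta+1$ inserts, and the bound follows.
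\end{abstract}

\section{Introduction}\label{sec:intro}

Many dynamic graph problems become much easier when the updates are known in advance. The algorithms with predictions framework~\cite{MV22} asks how much of this advantage survives when we have only an approximate forecast of the updates. A \emph{learned} algorithm must always answer correctly, but its running time may depend on the quality of the forecast.

\subparagraph*{Incremental SCC.}
In the \emph{incremental strongly connected components (SCC)} problem, a directed graph on $n$ known vertices starts with no edges and receives a sequence $\sigma$ of $m$ edge inserts. After each insert, we must be able to name the SCC of any vertex, and so decide whether two vertices can reach each other. If $\sigma$ is given up front, divide and conquer solves the problem in $O(m\log m)$ time~\cite{Tarjan83,Radecki21}.

\subparagraph*{Learned Incremental SCC.}
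Deng et al.~\cite{Deng26} consider an algorithm that is instead given a permutation $\pred$ of $\sigma$. The \defn{prediction error} $\eta$ is the largest distance between the positions of an edge in the two sequences. Their main theorem gives a data structure with total time $O(m\log m\cdot\max\{\eta,1\})$ and query time $O(1)$.

Their data structure runs the offline recursion on $\pred$. When an edge arrives out of order, it corrects $\pred$ and rebuilds the affected subproblems. The corrections move edges between subproblems, and much of their analysis is devoted to controlling this movement.

\subsection{Our Contributions}

We show that the prediction never needs to be corrected and that nothing needs to be rebuilt. This yields a simpler proof of a stronger statement.

\begin{theorem}\label{thm:main}
There is a deterministic data structure that, given a prediction $\pred$ with error $\eta$, maintains the SCCs of a graph under $m$ inserts in total time $O(m\log m + m\eta)$, including preprocessing. It reports the SCC of any vertex in $O(1)$ worst-case time, and it does not need to know $\eta$.
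\end{theorem}

Theorem~\ref{thm:main} implies the bound of Deng et al., and improves it by a factor of $\Theta(\min\{\eta,\log m\})$ when $\eta\ge1$. In particular, the offline bound $O(m\log m)$ holds whenever $\eta = O(\log m)$.

The idea is that an edge matters only briefly. Before it lies on a cycle it can be ignored, and afterwards it can be contracted. The prediction locates this transition to within $\eta$ steps. So we can afford to recompute SCCs after every insert, provided that we look only at the edges that are near their transition.

\subparagraph*{Comparison with the Previous Proof.}
We share two classical tools with Deng et al.: the offline recursion, and labels that are merged by size. Both are proved below. The difference lies in the treatment of prediction error. Deng et al.\ use seven lemmas, followed by a level-by-level count. These bound the number of rebuilds, track the error of the corrected predictions, determine which subproblems hold each edge, and show that untouched subproblems remain valid. In our algorithm the recursion finishes before the first edge arrives, so none of these questions comes up. Their place is taken by Lemmas~\ref{lem:window} and~\ref{lem:correct}, each of which has a proof of a few lines.

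Our starting point is an observation from their analysis: the time at which two vertices join the same SCC, which they call the \emph{combining time}, shifts by only $O(\eta)$ as the prediction is corrected~\cite[Lemma~4.4]{Deng26}. We compute a variant of these times explicitly and use them to schedule the work. We do not rely on any of their lemmas.

\subparagraph*{Comparison with Worst-Case Approaches.}
Without predictions, combinatorial algorithms achieve total time $\tilde O(n^2)$~\cite{BFGT15} and $\tilde O(m^{4/3})$~\cite{BDP21}, and an interior-point method achieves $m^{1+o(1)}$~\cite{CKLMP24}. None of these bounds implies Theorem~\ref{thm:main} for small $\eta$. As in~\cite{Deng26}, one can guard against large $\eta$ by abandoning the learned algorithm for a worst-case one once it has spent the latter's time budget.

\subsection{Additional Related Work}

\subparagraph*{Offline SCC.}
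The recursion in Section~\ref{sec:warmup} is essentially Tarjan's algorithm for hierarchical clustering by strong components~\cite{Tarjan83}, with insertion times as edge weights. It is also known in competitive programming~\cite{Radecki21}, and it is the warm-up algorithm in~\cite{Deng26}.

\subparagraph*{Dynamic Graphs with Predictions.}
The rebuilding approach of Deng et al.\ follows McCauley et al.~\cite{MMNNS25}, who used it for approximate shortest paths. Liu and Srinivas~\cite{LS24} give a general framework for bringing divide-and-conquer algorithms online.

Our approach is closer to the transitive closure algorithms of van den Brand et al.~\cite{BFNP24} and Henzinger et al.~\cite{HSSY24}, which also preprocess the prediction only once. Those algorithms store information for all pairs of vertices and spend $\tilde O(\eta^2)$ time per query. Van den Brand et al.\ track the longest predicted prefix that is contained in the current graph. We track its counterpart, the shortest predicted prefix that contains the current graph.

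\section{Preliminaries}\label{sec:prelim}

We first fix the model, and then recall the offline algorithm.

\subsection{Model and Notation}\label{sec:model}

We use the model of~\cite{Deng26}. The vertex set is $V=\{1,\dots,n\}$, and distinct edges $\sigma=e_1,\dots,e_m$ arrive at times $1,\dots,m$. A permutation $\pred$ of $\sigma$ is given at the start. Write $\pind(e)$ for the position of $e$ in $\pred$, so that
\[
\eta=\max_{1\le t\le m} |\pind(e_t)-t|.
\]
Let $G_t$ and $\PG_t$ be the graphs on $V$ formed by the first $t$ edges of $\sigma$ and of $\pred$, respectively. As in~\cite{Deng26}, we assume that $G_m$ has no isolated vertices, so $n\le 2m$. We also assume $m\ge 2$.

An edge of a graph is \defn{cyclic} if its endpoints lie in the same SCC. A cyclic edge remains cyclic when more edges are added. Contracting vertices may create loops and parallel edges; each edge keeps its identity, and a contracted set is named after one of its members. An operation \defn{preserves SCCs} if two vertices share an SCC before the operation exactly when their images share one after it. We use the following standard fact.

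\begin{lemma}\label{lem:preserve}
Each of the following operations preserves SCCs:
\begin{enumerate}
\item[(a)] deleting loops or non-cyclic edges;
\item[(b)] contracting disjoint vertex sets, each of which lies inside an SCC.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), a simple path between two vertices of an SCC has no loops, and all of its edges are cyclic. For (b), every walk maps to a walk in the contracted graph. Conversely, every walk in the contracted graph lifts back, because vertices with the same image can reach each other.
\end{proof}

The only result we use without proof is that the SCCs of a static graph can be found in linear time~\cite{Tarjan72}. We store graphs as edge lists and ignore isolated vertices. A graph with $k$ edges then costs $O(k+1)$ time, since its endpoints can be renumbered using one reusable array of length $n$.

\subsection{Warm Up: Offline Cycle Times}\label{sec:warmup}

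The \defn{cycle time} $c(e)$ of an edge $e$ is the least $j\in\{1,\dots,m\}$ such that $e$ belongs to $\PG_j$ and is cyclic there. If there is no such $j$, we set $c(e)=m+1$. Cycle times depend only on the prediction.

\begin{lemma}[cf.~\cite{Tarjan83,Radecki21}]\label{lem:offline}
All cycle times can be computed from $\pred$ in $O(m\log m)$ time.
\end{lemma}

\begin{proof}
We binary search for all of them at once. For a graph $H$ obtained from $\PG_m$ by deletions and contractions, let $H_j$ consist of its edges with $\pind(e)\le j$, and define cycle times in $H$ using $H_j$ in place of $\PG_j$. A recursive call receives such a graph $H$ and an interval $[\ell,r]$ containing all of its cycle times. The first call receives $\PG_m$ and $[1,m+1]$.

If $\ell=r$, output $\ell$ for every edge of $H$. Otherwise, let $x=\lfloor(\ell+r)/2\rfloor$ and compute the SCCs of $H_x$. The set $A$ of cyclic edges of $H_x$ consists exactly of the edges with cycle time at most $x$. Make two recursive calls.
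\begin{itemize}
\item On $[\ell,x]$, keep only the edges of $A$. By Lemma~\ref{lem:preserve}(a), this preserves the SCCs of $H_j$ for every $j\le x$. So the edges of $A$ keep their cycle times.
\item On $[x+1,r]$, contract the SCCs of $H_x$ and delete the edges of $A$, which are now loops. By Lemma~\ref{lem:preserve}, this preserves the SCCs of $H_j$ for every $j\ge x$. So no remaining edge is cyclic at time $x$ (or, therefore, earlier), and each keeps its cycle time.
\end{itemize}
A call with $k$ edges takes $O(k+1)$ time and passes each edge to only one child. There are $O(m)$ calls on $O(\log m)$ levels, so the total is $O(m\log m)$.
\end{proof}

\section{Incremental SCC with Predictions}\label{sec:algo}

We now describe the data structure. It stores a \defn{label} $L[v]$ for each vertex, a position $p$ in the predicted sequence, and a list $P$ of edges called the \defn{pool}.

\subsection{The Learned Algorithm}\label{sec:learned}

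\subparagraph*{Preprocessing.}
Compute the cycle times and bucket the edges by cycle time. Set $p=0$, $P=\emptyset$, and $L[v]=v$ for every $v$.

\subparagraph*{Inserts.}
When $e_t$ arrives, mark it as arrived and perform three steps.
\begin{enumerate}
\item \textbf{Admit.} While $p<\pind(e_t)$, increment $p$ and add to $P$ all edges $e$ with $c(e)=p$, whether or not they have arrived.
\item \textbf{Merge.} Form the graph that has an edge $(L[u],L[v])$ for each arrived edge $(u,v)\in P$. Compute its SCCs, and merge the labels within each of them.
\item \textbf{Discard.} Remove from $P$ every edge $(u,v)$ with $L[u]=L[v]$.
\end{enumerate}
Each edge is admitted at most once. After Step~1 at time $t$, the position $p$ equals
\[
p_t=\max_{s\le t}\pind(e_s),
\]
and the edges admitted so far are exactly those with $c(e)\le p_t$.

\subparagraph*{Queries.}
To report the SCC of $v$, return $L[v]$.

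\subsection{Node Label Data Structure}\label{sec:labels}

Labels are merged by size, a textbook method also used in~\cite{Deng26}. Each label stores the list of its vertices and the length of that list. To merge two labels, we relabel the vertices on the shorter list and move them to the longer one. Larger groups of labels are merged two at a time. A vertex is relabeled only when its list at least doubles in length, so all merges together take $O(n\log n)$ time.

\section{Running Time Analysis}\label{sec:analysis}

The prediction error enters only through the next lemma. Its proof uses the fact that the labels are correct after each insert (Lemma~\ref{lem:correct}), which is proved independently of this section.

\begin{lemma}\label{lem:window}
If an edge $e$ is in the pool at some point during insert $t$, then $|t-c(e)|\le\eta$.
\end{lemma}

\begin{proof}
Since $e$ has been admitted, $c(e)\le p_t\le t+\eta$.

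For the other inequality, let $s=c(e)+\eta$ and suppose that $t>s$. Every edge of $\PG_{c(e)}$ has arrived by time $s$. Hence $p_s\ge c(e)$, so $e$ has been admitted by time $s$. Also, $e$ is cyclic in $\PG_{c(e)}\subseteq G_s$, so by Lemma~\ref{lem:correct} its endpoints have the same label after Step~2 at time $s$. Thus $e$ is discarded by the end of insert $s$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A query reads one array entry, and is correct by Lemma~\ref{lem:correct}. Preprocessing takes $O(m\log m)$ time by Lemma~\ref{lem:offline}. So does looking up all the positions $\pind(e_t)$, by binary search in a sorted table of the edges. Over the whole run, Step~1 takes $O(m)$ time and label merges take $O(n\log n)=O(m\log m)$ time.

The remaining work in an insert is $O(|P|+1)$, where $P$ is the pool after Step~1. By Lemma~\ref{lem:window}, each edge is in the pool during at most $2\eta+1$ inserts. The pool sizes therefore sum to at most $m(2\eta+1)$, and the total time is $O(m\log m+m\eta)$.
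\end{proof}

\section{Correctness}\label{sec:correctness}

It remains to check that the edges outside the pool can be ignored.

\begin{lemma}\label{lem:correct}
After insert $t$, we have $L[u]=L[v]$ if and only if $u$ and $v$ lie in the same SCC of $G_t$.
\end{lemma}

\begin{proof}
We use induction on $t$; the initial labels are correct for $G_0$. For $t\ge1$, start from $G_t$ and apply three operations, each of which preserves SCCs by Lemma~\ref{lem:preserve}.
\begin{itemize}
\item Delete the edges that are not admitted by time $t$. They have $c(e)>p_t$, so they are not cyclic in $\PG_{p_t}$. By the definition of $p_t$ we have $G_t\subseteq\PG_{p_t}$, so they are not cyclic in $G_t$ either.
\item Contract each SCC of $G_{t-1}$; each lies inside an SCC of $G_t$. By induction, this replaces every vertex by the label it had before insert $t$.
\item Delete the edges discarded before time $t$. Their endpoints have equal labels, so they are now loops.
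\end{itemize}
What remains is the graph formed in Step~2, up to isolated vertices. Hence two vertices have the same label after Step~2 exactly when they share an SCC of $G_t$. Step~3 does not change any label.
\end{proof}

\section{Conclusion}

One run of the offline algorithm on the prediction is enough to maintain SCCs in $O(m\log m+m\eta)$ total time. Like the bound of Deng et al., this depends on the maximum error: a single edge that arrives very early can fill the pool long before its edges are needed. It would be interesting to find an equally simple algorithm whose running time depends on the average error. We have not implemented the algorithm, and leave an experimental comparison with~\cite{Deng26} to future work.

\end{document}
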